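# Feature Dimension of Equivariant Conditional Probability Models: Exact Exponents and the Price of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant spectral representation learning describes a symmetric conditional distribution by a low-rank bilinear kernel. In Hilbert–Schmidt norm, keeping the leading singular spaces is optimal and respects the symmetry. We ask how far this construction can be improved in $L^1$ (total variation), the error that governs input-dependent prediction sets.

For the binary symmetric channel on $\{\pm1\}^n$ with signed-permutation symmetry, we find the exact exponential growth rate of the number of equivariant features, for every correlation $\rho\in(0,1)$ and every fixed error in $(0,1)$. The rate is strictly below that of spectral truncation. For $\rho>1/\sqrt2$, attaining it requires singular functions from the bottom of the spectrum. We also find the exact rate for isotropic Gaussian regression with orthogonal symmetry. For $\rho\ge3/4$ in the binary case, and $\rho\ge4/5$ in the Gaussian case, a mixture that breaks the symmetry is smaller than every accurate equivariant model by a factor exponential in $n$.

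For arbitrary compact groups, equivariance at most squares the rank, up to a constant that depends on a fixed additive loss of accuracy. The exponent $2$ cannot be replaced by $1.146$.

## 1 Introduction

Uncertainty quantification requires a model of how the law of a response $y$ depends on an input $x$. One way to build such a model is to learn features of $x$ and of $y$ whose inner product approximates the dependence between them (Kostic et al., 2024).

Ordoñez-Apraez et al. (2025) adapt this approach to data with a known symmetry group. Their method, eNCP, relies on the singular spaces of the conditional expectation operator being stable under the group. Equivariant features can therefore represent the optimum of the spectral loss. Their guarantees concern a fixed observable, or a fixed event $\{y\in B\}$, and are expressed through the operator-norm error of the model.

A prediction region, however, moves with the input. We ask: *how many equivariant features are needed to report the coverage of every prediction region correctly, and can a model that ignores the symmetry use fewer?* Our lower bounds apply to all equivariant bilinear models, whatever the backbone, training loss or sample size. We obtain them by reducing the question to weighted polynomial approximation and solving the resulting extremal problem in closed form.

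**Contributions** (1) *Exact exponents:* for the binary symmetric channel, we determine the growth rates of spectral truncation, of the best equivariant refit of the leading spectral features, and of the best equivariant model (Thm. 4.1). We also determine the last rate for isotropic Gaussian regression (Thm. 4.2). (2) *Symmetry breaking:* in both families, at high correlation, the optimal equivariant rate exceeds Wyner's common information, which an unconstrained mixture attains (Cor. 4.3). (3) *General groups:* the worst-case price of equivariance is polynomial in the rank, with exponent in $(1.146,2]$ (Thms. 5.1 and 5.2).

**Paper Structure** Sec. 2 recalls the operator framework and Sec. 3 defines the feature dimensions that we compare. Secs. 4 and 5 state the results. App. A discusses related work, and Apps. B–D contain the proofs.

## 2 Background

We write $\log$ for the base-two logarithm and $H$ for the binary entropy in bits. Norms of kernels are taken with respect to $P_x\times P_y$.

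**Conditional Expectation Operator** Let $\kappa=dP_{xy}/d(P_x\times P_y)$. The operator $h\mapsto\mathbb E[h(y)\mid x=\cdot\,]$ has integral kernel $\kappa$. A *model* is a kernel
$$M(x,y)=\sum_{i=1}^r\phi_i(x)\psi_i(y)$$
with real square-integrable features. Its *rank* is the least possible $r$. We do not require $M\ge0$.

**Spectral Representation Learning** Up to an additive constant, the unregularized contrastive loss equals $\|\kappa-M\|_2^2$. At a given rank it is minimized by a truncated singular value decomposition (SVD).

## 3 Problem Formulation

A compact group $G$ acts measurably on both data spaces and preserves $P_{xy}$. A model is *equivariant* if $M(gx,gy)=M(x,y)$ for all $g\in G$. Its two feature spaces, the ranges of $M$ and of its adjoint, are then $G$-stable. Every eNCP model with $r$ features is equivariant and has rank at most $r+1$.

**Calibration Error** We measure accuracy by
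$$\operatorname{err}(M)=\|\kappa-M\|_1 .$$
A prediction region is a set $\mathcal C$ of pairs $(x,y)$. Its true coverage is $P_{xy}(\mathcal C)$, while the model reports $\int_{\mathcal C}M\,dP_x\,dP_y$. The largest discrepancy between the two lies between $\operatorname{err}(M)/2$ and $\operatorname{err}(M)$. The zero model has error $1$, so the relevant tolerances are $\varepsilon\in(0,1)$.

**Four Feature Dimensions** To reach $\operatorname{err}\le\varepsilon$, let

- $r_{\rm svd}(\varepsilon)$ be the least rank of a truncated SVD that keeps whole singular spaces;
- $r_{\rm top}(\varepsilon)$ be the least total dimension of leading singular spaces that suffice as features when the equivariant coefficient matrix is chosen freely;
- $r_G(\varepsilon)$ be the least rank of an equivariant model;
- $r_{\rm free}(\varepsilon)$ be the least rank of any model.

Then $r_{\rm free}\le r_G\le r_{\rm top}\le r_{\rm svd}$.

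eNCP writes its kernel as $1$ plus a bilinear form in centered features. Centering a model in each variable and adding $1$ preserves equivariance, adds at most one to the rank, and multiplies the error by at most four. The exponents below do not depend on $\varepsilon$, so they also hold for this parametrization.

## 4 Exact Feature Dimension Exponents

**Binary Symmetric Channel** Let $x$ be uniform on $\{\pm1\}^n$. Obtain $y$ by flipping each coordinate independently with probability $(1-\rho)/2$. Then
$$\kappa(x,y)=\prod_{j=1}^n(1+\rho x_jy_j),\qquad \mathbb E[y\mid x]=\rho x .$$
Let $G$ be the group of signed permutation matrices. Define
$$\delta_1(\rho)=1-\sqrt{1-\rho^2},\qquad
\delta_2(\rho)=\begin{cases}1-\sqrt{1-\rho^2},&\rho\le1/\sqrt2,\\[2pt] 1-\dfrac1{2\rho},&\rho\ge1/\sqrt2.\end{cases}$$
Let $\delta_s(\rho)$ be the unique root in $(0,1)$ of $H(\delta)=2\delta\log(1/\rho)$.

**Theorem 4.1.** *Fix $\rho,\varepsilon\in(0,1)$ in the binary model. As $n\to\infty$,*
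$$\tfrac1n\log r_G(\varepsilon)\to H(\delta_2),\tag{1}$$
$$\tfrac1n\log r_{\rm top}(\varepsilon)\to H(\min\{\delta_1,\tfrac12\}),\tag{2}$$
$$\tfrac1n\log r_{\rm svd}(\varepsilon)\to H(\min\{\delta_s,\tfrac12\}).\tag{3}$$
*Moreover, for every $R<H(\delta_2)$ there are $\rho'<\rho$ and $c_0>0$ such that, for large $n$, every equivariant model of rank at most $2^{nR}$ satisfies*
$$\|M\mathbf 1_{\mathcal C}\|_1\le e^{-c_0n}\|M\|_1,\qquad \mathcal C=\{\langle x,y\rangle\ge\rho'n\}.\tag{4}$$

*Proof outline.* A low-rank equivariant model is a low-degree polynomial in $\langle x,y\rangle$ on even Hamming distances, and another such polynomial on odd distances. Lemma B.1 identifies where these polynomials can place their mass. App. C gives the full proof.

The region $\mathcal C$ is a Hamming ball around $x$ whose true coverage tends to one. Below the threshold, an equivariant model misses it almost entirely. Clipping and renormalizing do not help. A model of total mass one has $\|M_+\|_1\ge\|M\|_1/2$, so its normalized positive part gives $\mathcal C$ probability at most $2e^{-c_0n}$.

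| $\rho$ | Truncated SVD | Refitted leading features | Best equivariant | Unconstrained mixture |
|---|---|---|---|---|
| 0.25 | 0.626 | 0.203 | 0.203 | 0.332 |
| 0.50 | 1 | 0.568 | 0.568 | 0.610 |
| 0.75 | 1 | 0.923 | 0.918 | 0.834 |
| 0.90 | 1 | 1 | 0.991 | 0.942 |

*Table 1. Exponents in the binary model: an entry $R$ means $2^{(R+o(1))n}$ features. The last column is the upper bound on $r_{\rm free}$ in (5).*

**Room for Improvement** Spectral truncation is exponentially wasteful at every correlation. For $\rho\ge1/2$ its exponent is $1$, whereas $\delta_2<1/2$. For $\rho<1/2$, the inequality $H(\rho^2)>2\rho^2\log(1/\rho)$ gives $\delta_s>\rho^2\ge\delta_2$. As $\rho\to0$ we have $\delta_s\sim e\rho^2$ and $\delta_2\sim\rho^2/2$, so the ratio of the exponents tends to $2e$.

**A Change of Features** For $\rho\le1/\sqrt2$, refitting the coefficients of the leading singular spaces achieves the optimal equivariant exponent. For $\rho>1/\sqrt2$ we have $\delta_2<\min\{\delta_1,1/2\}$. An optimal model must then omit the middle of the spectrum and use singular spaces below it. The spectral loss ranks these features last.

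**Gaussian Regression** Let $x\sim N(0,I_n)$ and $y=\rho x+\sqrt{1-\rho^2}\,\xi$, with $\xi$ an independent standard Gaussian vector. Let $G=O(n)$, and write $\Theta(\delta)=(1+\delta)\log(1+\delta)-\delta\log\delta$.

**Theorem 4.2.** *Fix $\rho,\varepsilon\in(0,1)$ in the Gaussian model. As $n\to\infty$,*
$$\tfrac1n\log r_G(\varepsilon)\to\Theta(\delta_*),\qquad \delta_*=\frac1{\sqrt{1-\rho^2}}-1 .$$

**Breaking the Symmetry** A random mixture of product distributions gives $\limsup\frac1n\log r_{\rm free}(\varepsilon)\le W(\rho)$, where $W$ is Wyner's common information (Wyner, 1975; Yu and Tan, 2022). In our two models,
$$W_{\rm bin}=1+H\Big(\frac{1-\rho}2\Big)-2H\Big(\frac{1-\sqrt\rho}2\Big),\qquad
W_{\rm Gauss}=\frac12\log\frac{1+\rho}{1-\rho}.\tag{5}$$

**Corollary 4.3.** *Fix $\varepsilon\in(0,1)$. The ratio $r_G(\varepsilon)/r_{\rm free}(\varepsilon)$ grows exponentially in $n$ in the binary model for each $\rho\in[3/4,1)$, and in the Gaussian model for each $\rho\in[4/5,1)$. In the Gaussian model, $\Theta(\delta_*)-W_{\rm Gauss}\to\log(e/2)$ as $\rho\to1$.*

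The competing mixture has nonnegative features, while the equivariant model is allowed arbitrary signs.

## 5 The Price of Equivariance for General Groups

The advantage of breaking the symmetry is always polynomially bounded.

**Theorem 5.1.** *Let $G$ be compact and let $P_{xy}\ll P_x\times P_y$ be $G$-invariant. For every model $M$ of rank $r$ and every $\eta>0$, there is an equivariant model of rank at most $4r^2/\eta^2$ and error at most $\operatorname{err}(M)+\eta$.*

The kernels of Sec. 4 have Hilbert–Schmidt norms that grow exponentially in $n$. A polynomial price also occurs for uniformly bounded kernels.

**Theorem 5.2.** *Let $(x,y)$ be uniform on the pairs of nonzero vectors in $\mathbb F_2^n$ with $x\cdot y=1$, where $n\ge2$. Let $G=GL_n(\mathbb F_2)$ act by $(x,y)\mapsto(gx,g^{-\top}y)$. Then $0\le\kappa\le2$, and:*

1. *every equivariant model of rank below $2^n-2$ has error at least $1-2^{1-n}$;*
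2. *for every $R>H(1-1/\sqrt2)=0.8724\ldots$, there are models of rank at most $2^{nR}$ whose error tends to zero as $n\to\infty$.*

Let $\gamma^*$ be the infimum of the exponents $\gamma$ for which $r_G(\varepsilon+\eta)\le C_{\varepsilon,\eta}\,r_{\rm free}(\varepsilon)^\gamma$ holds for all $\varepsilon,\eta>0$, uniformly over groups and invariant laws. The two theorems give
$$1.146<\frac1{H(1-1/\sqrt2)}\le\gamma^*\le2 .$$

## 6 Conclusions

For the binary symmetric channel, we determined at the exponential scale how far equivariant spectral representations can be compressed while keeping all prediction regions calibrated. Refitting their coefficients is optimal up to correlation $1/\sqrt2$. Beyond that point the features must change as well. At high correlation, in both the binary and the Gaussian model, abandoning equivariance saves a further exponential factor.

**Limitations and Future Work** We do not determine $\gamma^*$, nor the exponent of $r_{\rm free}$ in either family. The results concern the feature dimension of bilinear models and give no bounds on sample complexity. They do not conflict with guarantees for a fixed event or for a single coordinate of $y$, where far fewer features can suffice.

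# Appendix

App. A places the results in context. App. B proves the approximation lemma behind Thm. 4.1. Apps. C and D prove the results of Secs. 4 and 5.

## A Related Work

**Symmetry and Model Size** Tahmasebi and Jegelka (2023) and Ordoñez-Apraez et al. (2025) study the statistical benefits of symmetry. Chlon and Chlon (2026) relate limited capacity to symmetry breaking. Kaibel et al. (2012) show that symmetry can enlarge extended formulations of polytopes, which correspond to exact nonnegative factorizations. Our lower bounds allow both approximation and arbitrary signs. To our knowledge, the equivariant exponents of Thms. 4.1 and 4.2, and their separation from Wyner's common information, are new.

**Generating Correlations** The bounds (5) are classical. We include the soft-covering argument (Wyner, 1975; Cuff, 2013) for completeness. Approximating the entrywise square root of a distribution and then squaring comes from quantum sampling (Ambainis et al., 2003; see also Jain et al., 2012).

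**Weighted Polynomials** The principle that weighted polynomials concentrate on the support of an equilibrium measure is developed by Mhaskar and Saff (1985). Its discrete form, with a density constraint, is due to Rakhmanov (1996) and Dragnev and Saff (1997). We build the measure by superposing equilibrium measures of varying sets, as in Buyarov and Rakhmanov (1999). The measure for $\ell=1$ below belongs to the known Hahn family (Baik et al., 2007). The case $\ell=2$, where the constraint becomes active, produces the second branch of $\delta_2$.

**Matrix Rigidity** Following Alman and Williams (2017), Malykhin (2022) showed that the Walsh system has $L^p$ approximations of polynomially smaller dimension for $p<2$. That $\gamma^*>1$ can be deduced from this result and part 1 of Thm. 5.2. We give a direct proof with an explicit exponent and claim no novelty for the non-rigidity itself. The trimming step in Thm. 5.1 follows the pattern of spectral rigidity arguments (Lokam, 2001).

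## B Weighted Polynomials on a Grid

For $\ell\in\{1,2\}$, let $\mathcal T$ be the set of points $t=1-2j/n$, where $j\in\{0,\dots,n\}$ runs over one residue class modulo $\ell$. Put $w(t)=2^{-n}\binom nj$. Uniformly on the grid,
$$w(t)=e^{-nQ(t)+O(\ln n)},\qquad Q(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t).$$
As a function of $t=\langle x,y\rangle/n$, the binary kernel is
$$\kappa(t)=\exp\big(nQ(\rho)+nQ'(\rho)(t-\rho)\big).\tag{6}$$

**Lemma B.1.** *Fix $\rho\in(0,1)$ and $\delta>0$.*

(a) *If $\delta<\delta_\ell(\rho)$, there are $\rho'<\rho$ and $c_0>0$ such that, for large $n$, every polynomial $P$ of degree at most $\delta n$ satisfies*
$$\sum_{t\in\mathcal T,\ t\ge\rho'}|P|w\le e^{-c_0n}\sum_{t\in\mathcal T}|P|w .$$

(b) *If $\delta>\delta_\ell(\rho)$, there are polynomials $P$ of degree at most $\delta n$ with $\sum_{\mathcal T}|\kappa-P|w\to0$.*

### B.1 The Equilibrium Measure

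For $u\in(0,1/\ell)$ write $c=1-u$. Define $0\le a_u<b_u<1$ by
$$(a_u^2,b_u^2)=\begin{cases}(0,\ 1-c^2),&\ell=1\text{ or }c\ge1/\sqrt2,\\[2pt] \big(2-4c^2,\ 1/(4c^2)\big),&\ell=2\text{ and }c<1/\sqrt2.\end{cases}\tag{7}$$
Both functions are nondecreasing in $u$, and $u\mapsto b_u$ is the inverse of $\delta_\ell$.

Let $\omega_u$ be the symmetric probability measure under which the square of the variable has the arcsine law on $[a_u^2,b_u^2]$. The standard formula for the arcsine potential gives
$$\int\ln|t-v|\,d\omega_u(v)=\gamma_u+g_u(t),\qquad \gamma_u=\tfrac12\ln\tfrac{b_u^2-a_u^2}4 .$$
Here $g_u$ is even and continuous, vanishes for $a_u\le|t|\le b_u$, and is positive elsewhere. For $t>b_u$,
$$g_u'(t)=\int\frac{d\omega_u(v)}{t-v}=\frac t{\sqrt{(t^2-a_u^2)(t^2-b_u^2)}} .$$

For $t>b_u$ with $t\ne1$, differentiation shows that $g_u'(t)=\partial_cD(c,t)$, where in the two cases of (7), respectively,
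$$D(c,t)=\ln\frac{c+\sqrt{t^2-1+c^2}}{\sqrt{|t^2-1|}},\qquad
D(c,t)=\frac12\operatorname{arsinh}\frac{\sqrt{4c^2t^2-1}}{|t^2-1|}.$$
The formulas agree at $c=1/\sqrt2$, and $D(1,t)=\frac12\ln\big|\frac{1+t}{1-t}\big|$. Two identities follow.

First let $t>1$. We have $D(0,t)=0$ when $\ell=1$, and $D(\frac12,t)=\frac12D(1,t)$ when $\ell=2$. Hence
$$\int_0^{1/\ell}g_u'(t)\,du=\frac1{2\ell}\ln\frac{t+1}{t-1}.$$
By uniqueness of Stieltjes transforms,
$$\int_0^{1/\ell}\omega_u\,du=\frac1{2\ell}\,\mathbf 1_{[-1,1]}(v)\,dv.\tag{8}$$

Next let $0<t<1$. The function $D(c,t)$ vanishes when $b_u=t$, so $\int_0^{\delta_\ell(t)}g_u'(t)\,du=D(1,t)=Q'(t)$. Integrating in $t$ and using Tonelli's theorem gives
$$Q(t)=\int_0^{\delta_\ell(|t|)}g_u(t)\,du,\qquad |t|\le1.\tag{9}$$

Fix $\beta\in(0,1/\ell)$ and write $a=a_\beta$, $b=b_\beta$. Set
$$\mu=\int_0^\beta\omega_u\,du,\qquad \Gamma=\int_0^\beta\gamma_u\,du,\qquad V(t)=\int\ln|t-v|\,d\mu(v)-Q(t)-\Gamma .$$
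The measure $\mu$ has mass $\beta$ and is supported on $[-b,b]$. By (8), its density is at most $1/(2\ell)$. Equality holds on $(-a,a)$, because no $\omega_u$ with $u>\beta$ charges that interval.

Since the density is bounded, $V$ is continuous. By (9), $V(t)$ equals the signed integral $\int_{\delta_\ell(|t|)}^\beta g_u(t)\,du$. Therefore
$$V\ge0\ \text{ for }|t|\le a,\qquad V=0\ \text{ for }a\le|t|\le b,\qquad V<0\ \text{ for }b<|t|\le1.\tag{10}$$
The definition of $V$ also shows that it is strictly concave on $[b,1]$, with
$$V'(t)=-D(1-\beta,t)\quad\text{for }b<t<1.\tag{11}$$

### B.2 Interpolation Nodes

Choose $Z\subset\mathcal T\cap[-b,b]$ that contains every grid point of $(-a,a)$, and whose counting measure divided by $n$ converges weakly to $\mu$. To do so, split $\{a\le|t|\le b\}$ into intervals $I$ of length about $n^{-1/2}$ and take $n\mu(I)+O(1)$ grid points from each. There are enough points because the grid has density $n/(2\ell)$.

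Let
$$\Omega(t)=\prod_{z\in Z}(t-z),\qquad \Omega^*(t)=\prod_{z\in Z\setminus\{t\}}|t-z| .$$
Uniformly over $t\in\mathcal T$,
$$\Omega^*(t)\,w(t)=\exp\big(n(\Gamma+V(t)+o(1))\big).\tag{12}$$
Indeed, replace $\ln|t-z|$ by $\ln\max\{|t-z|,\eta\}$. Weak convergence and equicontinuity give uniform convergence of these truncated potentials. The grid spacing and the density bound on $\mu$ show that truncation changes either normalized potential by $O(\eta\ln(1/\eta))+o(1)$. Letting $\eta\to0$ proves (12).

### B.3 Proof of Lemma B.1

**Part (a).** Choose $\delta<\beta<\delta_\ell(\rho)$, so that $b<\rho$, and choose $\rho'\in(b,\rho)$. For large $n$ we have $|Z|>\deg P$. Lagrange interpolation gives, at every grid point $t\ge\rho'$,
$$|P(t)|w(t)\le\sum_{z\in Z}|P(z)|w(z)\,\frac{\Omega^*(t)w(t)}{|t-z|\,\Omega^*(z)w(z)} .$$
By (10), $V(z)\ge0$ on $Z$ and $\max_{[\rho',1]}V<0$. Also $|t-z|\ge\rho'-b$. By (12), the fraction is exponentially small, uniformly in $t$ and $z$. Summing over at most $n+1$ points $t$ proves (a).

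**Part (b).** Choose $\beta<\delta_\ell(\rho)$ and put $\sigma=-V'(\rho)>0$. By (11), $\sigma\to0$ as $\beta\uparrow\delta_\ell(\rho)$. We may therefore assume $\beta+3\sigma<\delta$.

Let $m$ be an integer nearest to $(2+\rho)\big(nQ'(\rho)-\Omega'(\rho)/\Omega(\rho)\big)$. Weak convergence of the nodes gives $m=((2+\rho)\sigma+o(1))n$. Define
$$P_0(t)=\kappa(\rho)\,\frac{\Omega(t)}{\Omega(\rho)}\Big(\frac{2+t}{2+\rho}\Big)^m .$$
On $(b,1]$, the function $L=\ln(P_0/\kappa)$ is concave by (6). It satisfies $L(\rho)=0$ and $L'(\rho)=O(1)$, and $|L''|=O(n)$ on a fixed neighborhood of $\rho$. In particular, $0<P_0\le C\kappa$ on $(b,1]$.

Now let $t\le b$ be a grid point. If $|t|<a$, then $\Omega(t)=0$. Otherwise $V(t)\le0$. In both cases $|\Omega(t)|w(t)\le e^{n(\Gamma+o(1))}$. We also have $\kappa(\rho)=e^{nQ(\rho)}$ and $\Omega(\rho)=e^{n(\Gamma+V(\rho)+Q(\rho)+o(1))}$. Using $V(b)=0$, we obtain
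$$|P_0(t)|w(t)\le\exp\big(n(\widetilde V(b)-\widetilde V(\rho)+o(1))\big),\qquad \widetilde V(t)=V(t)+(2+\rho)\sigma\ln(2+t).$$
The function $\widetilde V$ is strictly concave on $[b,1]$ and has a critical point at $\rho$, so this bound is exponentially small. Combining the two ranges of $t$,
$$\sum_{\mathcal T}|P_0|w=O(1).\tag{13}$$

It remains to correct the shape of $P_0$ near $\rho$. Fix $A\ge1$ and a smooth function $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and is supported on $[-2,2]$. Put
$$f(t)=\chi\big(\sqrt n(t-\rho)/A\big)\,e^{-L(t)},$$
extended by zero. On its support, $L=O_A(1)$ and $L'=O_A(\sqrt n)$. Thus $f$ has Lipschitz constant $O_A(\sqrt n)$.

Jackson's theorem states that a $K$-Lipschitz function on $[-1,1]$ is uniformly within $O(K/k)$ of a polynomial of degree $k$. It gives $P_1$ of degree at most $n^{2/3}$ with $\|f-P_1\|_\infty\to0$.

Under the true law, $t$ has mean $\rho$ and variance at most $1/n$. Chebyshev's inequality and (13) yield
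$$\sum_{\mathcal T}|\kappa-P_0P_1|w\le A^{-2}+\|f-P_1\|_\infty\sum_{\mathcal T}|P_0|w=A^{-2}+o(1).$$
The degree of $P_0P_1$ is at most $(\beta+3\sigma+o(1))n<\delta n$. Letting $A\to\infty$ slowly proves (b). ∎

## C Proofs of the Exact Exponents

### C.1 Proof of Theorem 4.1

**Structure of Equivariant Models** Put $z_j=x_jy_j$, $s=\sum_jz_j$ and $e_k=\sum_{|S|=k}\prod_{j\in S}z_j$. The orbit of $(x,y)$ is determined by $s$. The equivariant models are therefore exactly
$$M=\sum_{k=0}^nc_ke_k,\qquad \operatorname{rank}M=\sum_{k:\,c_k\ne0}\binom nk .$$
The kernel $\kappa$ has $c_k=\rho^k$, and $e_k$ is the kernel of the projection onto its $k$-th singular space.

Each $e_k$ is a polynomial of degree $k$ in $s$. Moreover, $e_{n-k}=e_ne_k$ and $e_n=(-1)^{(n-s)/2}$. Hence:

- models that use only $k\le d$ are exactly the polynomials of degree at most $d$ on the grid with $\ell=1$;
- models that use only $k\le d$ or $k\ge n-d$ are exactly the functions given by two arbitrary polynomials of degree at most $d$, one on each grid with $\ell=2$.

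**Proof of (1) and (4)** Given $R<H(\delta_2)$, choose $0<\delta<\delta_2$ with $H(\delta)>R$. For large $n$, rank at most $2^{nR}$ forces $\min\{k,n-k\}\le\delta n$ whenever $c_k\ne0$. Lemma B.1(a), applied on both grids with $\ell=2$, gives (4). Consequently
$$\operatorname{err}(M)\ge P_{xy}(\mathcal C)-e^{-c_0n}\big(1+\operatorname{err}(M)\big),\tag{14}$$
so $\operatorname{err}(M)\ge1-o(1)$.

Conversely, take $\delta_2<\delta<1/2$. Applying Lemma B.1(b) on both grids gives equivariant models with vanishing error and rank at most $2^{1+nH(\delta)}$. This proves (1).

**Proof of (2)** The same arguments with $\ell=1$ show that the least sufficient degree is $d=(\delta_1+o(1))n$. The corresponding dimension is $\sum_{k\le d}\binom nk$.

**Proof of (3)** Let $\kappa_d=\sum_{k\le d}\rho^ke_k$. The function $H(\delta)/\delta$ is strictly decreasing. If $d\ge\delta n$ with $\delta>\delta_s$, then
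$$\operatorname{err}(\kappa_d)^2\le\sum_{k>d}\binom nk\rho^{2k}\to0 .$$
This gives the upper bound.

For the lower bound, set $A=\cos\theta$, $B=i\rho\sin\theta$ and $\Psi(A,B)=\sum_{k>d}\binom nkA^{n-k}B^k$. Under the product law,
$$F(\theta):=\mathbb E\big[(\kappa-\kappa_d)e^{i\theta s}\big]=\Psi(A,B).$$
Thus $|F|\le\operatorname{err}(\kappa_d)$ and $|F'|\le n\operatorname{err}(\kappa_d)$.

Euler's identity and the chain rule give $A\Psi_A+B\Psi_B=nF$ and $A'\Psi_A+B'\Psi_B=F'$. This linear system has determinant $i\rho$. Solving it, and also computing $\Psi_B-\Psi_A$ directly, gives
$$n\binom{n-1}dA^{n-1-d}B^d=\Psi_B-\Psi_A=\frac{(A+B)F'-(A'+B')nF}{i\rho}.$$
Both $|A+B|$ and $|A'+B'|$ are at most one. Choose $\sin^2\theta=d/(n-1)$. A binomial law with $n-1$ trials gives its mode probability at least $1/n$, so
$$\operatorname{err}(\kappa_d)\ge\frac{\rho^{d+1}}2\Big[\frac1n\binom{n-1}d\Big]^{1/2}.$$
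Fix $\delta<\min\{\delta_s,1/2\}$ and $0<\delta_0<\min\{\delta,\delta_1\}$. The right side tends to infinity uniformly for $\delta_0n\le d\le\delta n$. For $d\le\delta_0n$, Lemma B.1(a) and (14) give error at least $1-o(1)$. This proves (3). ∎

### C.2 Proof of Theorem 4.2

**Lower Bound** The space $L^2(P_x)$ is the direct sum over $k$ of radial functions tensored with the spherical harmonics $\mathcal H_k$. The $\mathcal H_k$ are inequivalent irreducible representations of $O(n)$. For $n\ge3$ their dimensions increase with $k$, and $\dim\mathcal H_{\lfloor\delta n\rfloor}=2^{n\Theta(\delta)+o(n)}$.

An equivariant model of rank at most $2^{nR}$, with $R<\Theta(\delta_*)$, therefore uses only degrees $k\le d=\lfloor\delta n\rfloor$ for some fixed $\delta<\delta_*$. For almost every pair of radii, it is a polynomial $P$ of degree at most $d$ in $t=\langle x,y\rangle/(|x||y|)$.

Write $t=\sin\theta$ and $\lambda=n-2$. Under the product law, $\theta\in[-\pi/2,\pi/2]$ is independent of the radii and has density proportional to $\cos^\lambda\theta$. Put $\nu(\theta)=P(\sin\theta)\cos^\lambda\theta$. With norms taken in $d\theta$,
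$$\|\nu\|_2^2=\int_{-1}^1P(t)^2(1-t^2)^{\lambda-1/2}dt .$$
The orthonormal Gegenbauer polynomials for this weight satisfy $tp_k=\alpha_{k+1}p_{k+1}+\alpha_kp_{k-1}$, where
$$4\alpha_k^2=1-\frac{\lambda(\lambda-1)}{(k+\lambda)(k+\lambda-1)}$$
increases with $k$. Hence $\|t^m\nu\|_2\le(2\alpha_{d+m})^m\|\nu\|_2$.

Take $m=\lceil\eta n\rceil$ with $\eta>0$ and $\delta+\eta<\delta_*$. Then $2\alpha_{d+m}\to\sqrt{1-(1+\delta+\eta)^{-2}}<\rho$. Choose $\rho'$ strictly between this limit and $\rho$.

The function $\nu$ is a trigonometric polynomial of degree at most $n+d$, and $|\nu|$ is symmetric about $\pi/2$. Nikolskii's inequality therefore gives $\|\nu\|_2\le C\sqrt{n+d}\,\|\nu\|_1$. For some $c_0>0$ and large $n$,
$$\int_{t\ge\rho'}|\nu|\,d\theta\le\sqrt\pi\,(\rho')^{-m}\|t^m\nu\|_2\le e^{-c_0n}\|\nu\|_1 .$$
Integrating over the radii gives (4) for the region $\{t\ge\rho'\}$. Under the true law $t\to\rho$ in probability, so (14) applies.

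**Upper Bound** Let $p$ be the joint Lebesgue density of $(x,y)$, and define $q\in(0,1)$ by $\rho=2q/(1+q^2)$. Mehler's formula gives
$$\sqrt{p(x,y)}=\prod_{j=1}^n\sum_{k\ge0}\sqrt{1-q^2}\,q^k\,h_k(x_j)h_k(y_j).$$
Here the $h_k$ are orthonormal rescaled Hermite functions: $h_k(v)$ is a polynomial of degree $k$ times $\exp\big(-v^2/(4\sqrt{1-\rho^2})\big)$.

In each coordinate, the squared coefficients form a geometric law with mean $q^2/(1-q^2)=\delta_*/2$. Fix $\eta>0$ and let $f$ retain the terms of total degree at most $K=\lfloor(\delta_*/2+\eta)n\rfloor$. The law of large numbers gives $\|f-\sqrt p\|_{L^2(dx\,dy)}\to0$. By Cauchy–Schwarz, $\|f^2-p\|_{L^1(dx\,dy)}\to0$.

The spaces of fixed total degree are $O(n)$-stable, so $f$ is invariant. Dividing $f^2$ by the product of the marginal densities gives an equivariant model with vanishing error. Its features are polynomials of degree at most $2K$ times $e^{-\delta_*|x|^2/2}$. Its rank is at most
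$$\binom{n+2K}n=2^{n\Theta(\delta_*+2\eta)+o(n)}.$$
Letting $\eta\to0$ completes the proof. ∎

### C.3 Proof of (5) and Corollary 4.3

**Mixtures** In either model, take $\zeta$ with the same law as $x$. Given $\zeta$, generate $x$ and $y$ independently through the channel of correlation $\sqrt\rho$. Their conditional density $L_\zeta$ with respect to $P_x\times P_y$ has rank one, and $\mathbb E_\zeta L_\zeta=\kappa$. Under the joint law of $(\zeta,x,y)$, the law of large numbers gives $\frac1n\log(L_\zeta/\kappa)\to W$.

Let $K=2^{n(W+\eta)}$ and $L'_\zeta=L_\zeta\mathbf 1\{L_\zeta\le K\kappa\}$. The discarded part has expected mass $o(1)$, and $\mathbb E_\zeta(L'_\zeta)^2\le K\kappa^2$ pointwise. For independent copies $\zeta_1,\dots,\zeta_r$,
$$\mathbb E\Big\|\frac1r\sum_{i=1}^rL_{\zeta_i}-\kappa\Big\|_1\le o(1)+\sqrt{K/r}.$$
Taking $r=\lceil2^{n(W+2\eta)}\rceil$ and then $\eta\to0$ proves the bounds (5).

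**Binary Comparison** Put $p=(1-\rho)/2$. The quantity $1-W_{\rm bin}$ is the entropy of two independent Bernoulli$((1-\sqrt\rho)/2)$ bits given their parity. Odd parity has probability $p$ and leaves one bit of entropy, so $1-W_{\rm bin}\ge p$.

For $\rho\ge3/4$ we have $4p<\rho^2$. The inequality $H(v)\ge4v(1-v)$ then gives
$$1-H(\delta_2)\le(1-2\delta_2)^2=4p^2/\rho^2<p .$$
Hence $H(\delta_2)>W_{\rm bin}$.

**Gaussian Comparison** Write $\rho=\tanh v$, so that $\delta_*=\cosh v-1$. In nats, $W_{\rm Gauss}=v$, and the derivative in $v$ of the gap $\Theta(\delta_*)-W_{\rm Gauss}$ is
$$\sinh v\,\ln(1+1/\delta_*)-1\ge\frac{\sinh v}{\cosh v-1/2}-1 .$$
The right side is nonnegative for $\rho\ge3/5$. At $\rho=4/5$ the gap equals $\frac13\ln(3125/2916)>0$, so it is positive for all $\rho\ge4/5$. The stated limit follows from $\Theta(\delta)=\log(e\delta)+o(1)$ as $\delta\to\infty$. ∎

## D Proofs of the General Bounds

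### D.1 Proof of Theorem 5.1

Almost every row and column of $\kappa$ has $L^1$ norm one. Set to zero each row of $M$ whose $L^1$ error exceeds one, and then do the same for the columns. Neither step increases the rank or the total error.

The resulting kernel has row and column $L^1$ norms at most two. Schur's test bounds its operator norm by two, so its trace norm is at most $2r$.

Average this kernel over $G$ with Haar measure. By convexity, the average $\overline M$ is invariant, has error at most $\operatorname{err}(M)$, and has trace norm at most $2r$.

Keep the singular values of $\overline M$ that exceed $\tau=\eta^2/(2r)$. This keeps whole singular spaces, so the result is equivariant. Its rank is at most $2r/\tau=4r^2/\eta^2$. The discarded part has squared $L^2$ norm at most $2r\tau=\eta^2$, and hence $L^1$ norm at most $\eta$. ∎

### D.2 Proof of Theorem 5.2

Both marginals are uniform on the nonzero vectors, and
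$$\kappa(x,y)=(1-2^{-n})\big(1-(-1)^{x\cdot y}\big).$$

**Part 1.** The group is doubly transitive on the nonzero vectors. On each side, the mean-zero functions therefore form an irreducible representation of dimension $2^n-2$. An equivariant model of smaller rank must be constant.

The kernel $\kappa$ takes the values $0$ and $2(1-2^{-n})$, each with probability at least $(2^{n-1}-1)/(2^n-1)$ under the product law. Its $L^1$ distance from every constant is thus at least $1-2^{1-n}$.

**Part 2.** We first work with uniform $x,y\in\mathbb F_2^n$. Put $z_j=(-1)^{x_j+y_j}$ and $s=\sum_jz_j$. Viewing the coordinates as integers in $\{0,1\}$, we have $4x_jy_j=1-(-1)^{x_j}-(-1)^{y_j}+z_j$. Hence there are functions $\phi,\psi$ of modulus one with
$$(-1)^{x\cdot y}=\phi(x)\psi(y)f^2,\qquad f=e^{i\pi s/8}=\prod_{j=1}^n\Big(\cos\frac\pi8+iz_j\sin\frac\pi8\Big).$$

Under the squared moduli of the Fourier coefficients of $f$, the degree is binomial with parameter $\sin^2(\pi/8)$. Let $f_k$ be the truncation of $f$ at degree $k=\lfloor(\sin^2(\pi/8)+\eta)n\rfloor$, for a small fixed $\eta>0$. Then
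$$\|f^2-f_k^2\|_1\le2\|f-f_k\|_2\to0 .$$
The polynomial $f_k^2$ has degree at most $2k$ in $z$, and each monomial in $z$ has rank one. Therefore
$$M=(1-2^{-n})\big(1-\operatorname{Re}[\phi(x)\psi(y)f_k^2]\big)$$
has real rank at most $1+2^{1+nH(2k/n)}$.

Restricting to nonzero $x$ and $y$ increases normalized $L^1$ norms by a factor of at most $(1-2^{-n})^{-2}$, so $\operatorname{err}(M)\to0$. Since $2\sin^2(\pi/8)=1-1/\sqrt2$, a sufficiently small $\eta$ gives rank at most $2^{nR}$ for large $n$. ∎
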